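# The Quantum Query Complexity of the Top-$k$ Eigenspace

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how many quantum queries to the entries of an $n\times n$ matrix are needed to write down its top-$k$ eigenspace. For a constant spectral gap and error $\varepsilon$, the answer is $\min\{n^2,\ n^{3/2}\sqrt k/\varepsilon\}$. The best previous upper bound, $kn^{3/2+o(1)}$, is due to Chen, Gilyén and de Wolf, who asked for an improvement for large $k$. Our algorithm depends only logarithmically on the condition number. With no gap at all, the same number of queries gives a rank-$k$ approximation that is within a factor $1+\varepsilon$ of optimal in the spectral norm. A variant runs in time $\tilde O(kn^{3/2})$ without quantum random access memory, which answers two further questions of those authors.

The main idea comes from Hardt's analysis of alternating minimization: a power method whose rows are estimated by sampling stays cheap if its noise is proportional to what remains to be learned. We give a quantum update rule with this property and combine it with a gradual deflation scheme.

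## 1 Introduction

Finding the dominant singular vectors of a matrix is the central step in principal component analysis, spectral clustering and low-rank approximation. Let $A\in\mathbb R^{n\times n}$ have singular values $\sigma_1\ge\dots\ge\sigma_n$, and let $U\in\mathbb R^{n\times k}$ hold its top $k$ left singular vectors. For symmetric $A$, these are the eigenvectors whose eigenvalues are largest in magnitude. The task is to output an orthonormal $X\in\mathbb R^{n\times k}$ with
$$\|(I-XX^\top)U\|\le\varepsilon. \tag{1}$$

A classical algorithm must read $\Omega(n^2)$ entries, even when $k=1$ and the gap is constant. Chen, Gilyén and de Wolf [CGdW25] showed that querying entries in superposition helps, although the output remains an ordinary list of numbers. For constant gap and error, their algorithm uses $kn^{3/2+o(1)}$ queries and time, and they proved a lower bound of $\tilde\Omega(n^{3/2})$ for $k=1$.

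Their upper bound exceeds the size of the matrix once $k>\sqrt n$. They asked whether it can be improved for large $k$, whether the $o(1)$ can be removed, and whether quantum random access memory (QRAM) can be avoided. We settle the first question for query complexity, and answer the other two affirmatively up to logarithmic factors.

### 1.1 Our results

Our first theorem says that $k$ singular vectors cost only $\sqrt k$ times as many queries as one.

**Theorem 1.1.** *Suppose $\|A\|\le1$, $\sigma_k\ge1/\kappa$ and $\sigma_{k+1}\le(1-\gamma)\sigma_k$. Given $k,\kappa,\gamma,\varepsilon$, a quantum algorithm finds $X$ satisfying (1) with probability $9/10$ using*
$$\frac{n^{3/2}\sqrt k}{\gamma\varepsilon}\cdot\operatorname{polylog}\frac{n\kappa}{\gamma\varepsilon}$$
*queries.*

For constant $\gamma,\varepsilon$ and polynomially bounded $\kappa$, this is $o(n^2)$ for all $k$ up to $n/\operatorname{polylog}n$. The theorem also improves the dependence on the spectrum. The bound of [CGdW25] grows with $\sigma_1/(\sigma_k-\sigma_{k+1})$, and hence linearly with the condition number $\sigma_1/\sigma_k$. Ours involves the condition number only through a logarithm.

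The dependence on $n$, $k$ and $\varepsilon$ is optimal.

**Theorem 1.2.** *There is a constant $\varepsilon_0>0$ such that for all $k\le n/2$, $\gamma\le1/4$ and $\varepsilon\le\varepsilon_0$, every quantum algorithm that solves the problem of Theorem 1.1 with probability $2/3$ makes*
$$\Omega\left(\min\left\{n^2,\ \frac{n^{3/2}\sqrt k}{\sqrt\gamma\,\varepsilon}\right\}\right)$$
*queries. This holds for symmetric matrices and $\kappa=2$.*

**Matrices without a gap.** Without a gap the subspace $U$ is unstable, and one asks for a good rank-$k$ approximation instead. The best possible spectral error is $\sigma_{k+1}$.

**Theorem 1.3.** *Let $\|A\|\le1$ and $\varepsilon,\xi\in(0,1]$. With probability $9/10$, a quantum algorithm finds $B$ of rank at most $k$ with*
$$\|A-B\|\le(1+\varepsilon)\sigma_{k+1}+\xi,$$
*using $n^{3/2}\sqrt k\,\varepsilon^{-1}\operatorname{polylog}(n/\varepsilon\xi)$ queries. Conversely, if $k/n$ is below a small constant, then $\Omega(n^{3/2}\sqrt k)$ queries are necessary, even for $\varepsilon=1$ and $\xi=1/n$.*

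**Running time and memory.** The preceding theorems count queries only. The next one counts all operations.

**Theorem 1.4.** *If $\|A\|\le1$ and $\sigma_k-\sigma_{k+1}\ge\gamma$, then (1) can be achieved with probability $9/10$ using $\tilde O(kn^{3/2}/\gamma\varepsilon)$ queries, elementary gates and classical operations. The algorithm uses $\tilde O(n)$ qubits and no QRAM.*

**Remark on what remains open.** Theorems 1.1 and 1.2 differ by a factor $\gamma^{-1/2}$ when the gap is small. We do not prove that the dependence on $\varepsilon$ in Theorem 1.3 is optimal. The saving of $\sqrt k$ concerns queries, and we do not improve the exponent of $k$ in the running time.

## 2 Proof overview and techniques

**Noise proportional to a residual.** Building on [JNS13], Hardt [Har14] analyzed the least squares update in matrix completion as a noisy power step $Y=AX+G$. We use two features of his analysis. First, each row of $Y$ is computed from a sample of one row of $A$, and the same sample serves all $k$ coordinates. Second, the error in that row scales with the part of the row that $X$ does not yet explain. The noise therefore falls as the iteration converges, while the sample size per step stays fixed. He calls such noise *admissible*.

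Our quantum update has both features. Suppose we know a reference matrix $B_*$ with $\|A-B_*\|\le\rho$. In Section 4 we compute $AX$ up to Gaussian noise of spectral norm $O(\tau)$ using
$$\tilde O\big(n^{3/2}(1+\rho\|X\|_F/\tau)\big)$$
queries. The Frobenius norm is the source of the factor $\sqrt k$. At a fixed cost, the noise is proportional to the residual $\rho$ and to the size of $X$. Hardt must keep his iterates incoherent because his samples are uniform. We can weight our queries by the row norms of $X$, so no incoherence is needed.

**Power iteration with shrinking noise.** We let the noise decrease geometrically, in step with the component of the iterate outside the dominant subspace. When the gap is small, each halving takes $L\approx1/\gamma$ multiplications. Making each of them accurate to $1/L$ would cost a factor $L^2$. However, the iterates move slowly, so we multiply only their differences, arranged in a binary tree. This reduces the factor to $\tilde O(L)$ (Section 3).

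**Soft deflation.** Let $\mathcal S_\sigma(A)$ be obtained from $A$ by replacing each $\sigma_i$ with $\max\{\sigma_i-\sigma,0\}$. Our upper bounds all follow from approximating the single matrix
$$M=\mathcal S_{\sigma_{k+1}}(A).$$
We repeatedly learn a high power of the current residual and subtract a small multiple of it. This pushes the extreme eigenvalues toward the threshold and barely moves the others. Each stage applies a $1$-Lipschitz function to the spectrum. Up to one logarithmic factor, the errors of the stages therefore add (Section 5).

**Putting things together.** In Section 7 we package these steps as a procedure Refine, which also estimates $\sigma_{k+1}$. Its output becomes the next reference matrix. The residual bound then obeys $\rho\leftarrow\sigma_{k+1}+\rho/2$ at a fixed cost per round, and this removes the condition number.

> **Figure 1: The main algorithm.**
>
> **Input:** Query access to a symmetric $A$ with $\|A\|\le1$, and parameters $k,\varepsilon,\xi$.
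>
> 1. $B\leftarrow0$, $\rho\leftarrow1$.
> 2. Repeat $\lceil\log_2(1/\xi)\rceil$ times: $(B,s)\leftarrow\mathrm{Refine}(B,\rho,\rho/4)$, then $\rho\leftarrow s+\rho/4$.
> 3. $(B,s)\leftarrow\mathrm{Refine}(B,\rho,\varepsilon\rho/4)$.
>
> **Output:** $B$.

### 2.1 Further discussion of related work

The closest work is [CGdW25], which already runs the noisy power method of Hardt and Price [HP14] on a quantum computer. Its entrywise algorithm takes time $\tilde O(n^{7/4})$ for one vector. Its faster algorithm uses Hamiltonian simulation and tomography, and pays linearly in $k$. Quantum PCA [LMR14] has a different input model and outputs quantum states.

Our row estimator is assembled from known techniques. It follows the multivariate mean estimator of Cornelissen, Hamoudi and Jerbi [CHJ22], which builds on gradient estimation [Jor05, GAW19]. Apers and Gribling [AG23] applied multivariate mean estimation to matrix-vector products with tall matrices. Random phase shifts are used to remove bias in [vACGN23], Gaussian phase estimation appears in [CGdW25], and [MOSZ25] gives a mean estimator with isotropic error. We prove the version we need.

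On the classical side, we use the randomized range finder [HMT11]. Estimating products with differences is familiar from variance-reduced PCA [Sha15]. The binary tree comes from private counting [DNPR10] and was combined with gradient differences in [ABG+23]. Hardt and Wootters [HW14] used a different stagewise deflation to reduce the condition number dependence in matrix completion.

Our lower bounds apply the adversary method [Amb02] to many copies of approximate counting [NW99]. As in [CGdW25], the hard instance hides a low-rank signal in noise.

### 2.2 Preliminaries and notation

A query applies $|i,j\rangle|y\rangle\mapsto|i,j\rangle|y\oplus A_{ij}\rangle$. In query bounds, all other operations are free and exact. For Theorem 1.4 we follow the convention of [CGdW25, Section 2.1]: numbers have polylogarithmically many bits, and rounding errors are neglected.

We write $\|\cdot\|$ for the spectral or Euclidean norm and $[B]_k$ for the rank-$k$ spectral truncation of $B$. The notation $\tilde O$ hides factors polylogarithmic in the size and inverse error parameters. In Sections 3–7 the matrix $A$ is symmetric, $\|A\|\le1$ and $k<n$. Appendix C removes the symmetry assumption.

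Let $\operatorname{clip}_\sigma(x)$ be the point of $[-\sigma,\sigma]$ nearest to $x$. Then $\mathcal S_\sigma(A)=A-\operatorname{clip}_\sigma(A)$, and
$$\|A-\mathcal S_\sigma(A)\|\le\sigma,\qquad\|\mathcal S_\sigma(A)-\mathcal S_{\sigma'}(A)\|\le|\sigma-\sigma'|.\tag{2}$$
If $\sigma\ge\sigma_{k+1}$, then $\mathcal S_\sigma(A)$ has rank at most $k$.

**Definition 2.1 (Noisy multiplication).** Fix $\rho>0$. For $X\in\mathbb R^{n\times p}$, the oracle $\mathrm{Mult}(X,\tau)$ returns $AX+H$ with a fresh $H\sim\mathrm N(0,\tau^2/n)^{n\times p}$. The *price* of the call is $1+\rho\|X\|_F/\tau$.

Sections 3, 5 and 7 describe classical algorithms that use this oracle. They involve an accuracy parameter $\Delta$, which will always be at least $(\varepsilon\xi/n)^{O(1)}$. Fix an integer $r=\Theta(\log(n/\varepsilon\xi))$ such that
$$2^r\ge200nr/\Delta\tag{3}$$
for every $\Delta$ in use. The block size is $p=16k+cr$ for a large integer constant $c$. We assume $p\le n$, since otherwise reading all of $A$ takes only $n^2\le n^{3/2}\sqrt p$ queries.

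## 3 Power iteration with shrinking noise

We iterate with matrices of the form
$$C=\tfrac12\big(I\pm(A-B)/\lambda\big),\tag{4}$$
where the symmetric matrix $B$ and the number $\lambda>0$ are known. One call $\mathrm{Mult}(X,2\lambda\tau)$ gives $CX+H$ with $H\sim\mathrm N(0,\tau^2/n)^{n\times p}$. We denote this operation by $\mathrm{Mult}_C(X,\tau)$. Its price is $1+\rho\|X\|_F/(2\lambda\tau)$.

**Definition 3.1 (Separated).** For an integer $L\ge2$, the matrix $C$ is *$L$-separated* if $0\preceq C\preceq I$ and at most $k$ of its eigenvalues exceed $1-2/L$. Let $U_C$ hold the corresponding orthonormal eigenvectors, possibly none, and let $V_C$ hold the others.

For such a matrix, $\|V_C^\top C^L\|\le e^{-2}\le1/4$. Call a noise matrix $H$ *typical* if
$$\|H\|\le3\tau\quad\text{and}\quad\|U_C^\top H\|\le3\tau\sqrt{p/n}.$$
Call a starting matrix $\Omega\sim\mathrm N(0,1/p)^{n\times p}$ *typical* if $\|\Omega\|\le3\sqrt{n/p}$ and the singular values of $U_C^\top\Omega$ lie in $[1/2,2]$.

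The matrix $C$ is always fixed before these matrices are drawn. By Fact A.1, each is typical with probability $1-O(e^{-p/32})$, conditional on the past. From now on we assume that all matrices drawn for a separated $C$ are typical. The union bound is taken in Section 6.

For $t\ge1$, let $t^-$ be $t$ with its lowest nonzero binary digit set to zero. Put $h=1+\lceil\log_2L\rceil$.

> **Figure 2: Power iteration on differences.**
>
> **Algorithm** $\mathrm{Epoch}(C,X_0,L,\alpha)$:
> 1. $\tau\leftarrow\alpha/(3hL)$ and $X_1\leftarrow\mathrm{Mult}_C(X_0,\tau)$.
> 2. For $t=1,\dots,L-1$: $X_{t+1}\leftarrow X_{t^-+1}+\mathrm{Mult}_C(X_t-X_{t^-},\tau)$.
> 3. Output $X_L$.
>
> **Algorithm** $\mathrm{Power}(C,Y_0,L,\delta)$:
> 1. Put $w_j=\max\{1,2^{-j}\sqrt{n/p}\}$ and $\alpha_j=\delta w_j/(10r)$.
> 2. For $j=0,\dots,r-1$: $Y_{j+1}\leftarrow\mathrm{Epoch}(C,Y_j,L,\alpha_j)$.
> 3. Output $Y_r$.

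Power makes at most $rL$ oracle calls. It aborts if the next call would take its total price above
$$rL+183\,r^2h^3\,\frac{L\sqrt p\,\rho}{\lambda\delta}.\tag{5}$$

**Lemma 3.2 (One epoch).** *If $C$ is $L$-separated, then Epoch returns $C^LX_0+E$ with $\|E\|\le\alpha$ and $\|U_C^\top E\|\le\alpha\sqrt{p/n}$. Its price is at most*
$$L+3h^3L\sqrt p\,\frac\rho\lambda\Big(1+\frac{\|X_0\|}\alpha\Big).$$

*Proof.* Let $H_t$ be the noise in the call that produces $X_{t+1}$. By induction,
$$X_{t+1}=CX_t+G_t,\qquad G_0=H_0,\qquad G_t=G_{t^-}+H_t.\tag{6}$$
Each $G_t$ is a sum of at most $h$ noise matrices. Hence $\|G_t\|\le\alpha/L$ and $\|U_C^\top G_t\|\le(\alpha/L)\sqrt{p/n}$. Since $X_t=C^tX_0+\sum_{s<t}C^{t-1-s}G_s$, both bounds on $E$ follow.

To bound the price, note that $\|(I-C)C^j\|\le\max_{x\in[0,1]}(1-x)x^j\le1/(j+1)$. From $X_{t+1}-X_t=(C-I)X_t+G_t$ we get
$$\|X_{t+1}-X_t\|\le\frac{\|X_0\|}{t+1}+\frac\alpha L\Big(1+\sum_{s<t}\frac1{t-s}\Big)\le\frac{\|X_0\|}{t+1}+\frac{2h\alpha}L.$$
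These increments sum to at most $h\|X_0\|+2h\alpha$.

The intervals $[t^-,t)$ have at most $h$ different lengths, and those of equal length are disjoint. Every step therefore lies in at most $h$ of them, so
$$\|X_0\|+\sum_{t=1}^{L-1}\|X_t-X_{t^-}\|\le2h^2(\|X_0\|+\alpha).$$
The price bound follows from $\|\cdot\|_F\le\sqrt p\,\|\cdot\|$ and the value of $\tau$. ∎

The next lemma is our counterpart of Hardt's convergence theorem for admissible noise. The iterate and the noise shrink at the same rate, so one price bound covers every epoch.

**Lemma 3.3 (Convergence).** *Let $C$ be $L$-separated and let $10n2^{-r}\le\delta\le1$. Suppose $\|Y_0\|\le3\sqrt{n/p}$ and $\|U_C^\top Y_0\|\le2$. Then Power does not abort, and*
$$\|Y_r-FY_0\|\le\delta,\qquad\text{where }F=U_CU_C^\top C^{rL}.$$

*Proof.* Consider the run without the price limit. Since $w_i\sqrt{p/n}\le1$, Lemma 3.2 gives, for all $j\le r$,
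$$\|U_C^\top(Y_j-C^{jL}Y_0)\|\le\sum_{i<j}\alpha_i\sqrt{p/n}\le\delta/10.$$
It also gives $\|V_C^\top Y_{j+1}\|\le\|V_C^\top Y_j\|/4+\alpha_j$. As $\alpha_j\le2\alpha_{j+1}$, induction yields
$$\|V_C^\top Y_j\|\le3\cdot4^{-j}w_0+4\alpha_j.$$
For $j=r$ we have $w_r=1$, and the right side is at most $0.3\delta+0.4\delta$. This proves the error bound.

The same two estimates show that $\|Y_j\|\le2.1+3.4w_j\le6w_j$. Thus $1+\|Y_j\|/\alpha_j\le61r/\delta$. Summing the price in Lemma 3.2 over the $r$ epochs gives at most (5). ∎

Two runs of Power suffice to learn the whole matrix $C^{rL}$. The procedure $\mathrm{Filter}(C,L,\delta)$ draws $\Omega$ and computes $Y=\mathrm{Power}(C,\Omega,L,\delta)$. It then takes an orthonormal $Q\in\mathbb R^{n\times p}$ whose range contains that of $Y$, computes $Z=\mathrm{Power}(C,Q,L,\delta)$, and returns $(QZ^\top+ZQ^\top)/2$.

**Lemma 3.4.** *If $C$ is $L$-separated and $10n2^{-r}\le\delta\le1$, then Filter returns a symmetric matrix within $4\delta$ of $C^{rL}$.*

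*Proof.* Both $\Omega$ and $Q$ satisfy the hypotheses of Lemma 3.3. The matrix $U_C^\top\Omega$ has a right inverse $P$ with $\|P\|\le2$, so $F=F\Omega PU_C^\top$. (If $U_C$ is empty, then $F=0$.) Hence
$$\|(I-QQ^\top)F\|=\|(I-QQ^\top)(F\Omega-Y)PU_C^\top\|\le2\delta.$$
Since $F$ is symmetric, $\|QZ^\top-QQ^\top F\|=\|Z-FQ\|\le\delta$. So $QZ^\top$ and its symmetrization are within $3\delta$ of $F$. Finally, $\|F-C^{rL}\|\le4^{-r}\le\delta$. ∎

## 4 Quantum update rule

We now implement Mult one row at a time.

### 4.1 From a row sum to a phase

Let $\mathcal Z$ be a finite set. A *probability oracle* for $q\colon\mathcal Z\to[0,1]$ is a unitary, controlled on $z$, that prepares a state in which a flag qubit equals $1$ with probability $q(z)$.

**Fact 4.1** ([CHJ22, Proposition 2.10 and Lemma 2.11]; see also [GAW19]). *Given a probability oracle for $q$ and its inverse, the following hold, with polylogarithmic dependence on $1/\beta$.*

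*(a) If $\Gamma\ge1$ and $\Gamma^2q\le1/4$ everywhere, then $\tilde O(\Gamma)$ calls give a probability oracle for some $q'$ with $|q'-\Gamma^2q|\le\beta$.*

*(b) For $t\ge0$, $\tilde O(1+t)$ calls implement $|z\rangle\mapsto e^{itq(z)}|z\rangle$ up to error $\beta$.*

Throughout this section, $\pi$ is a known distribution on $[m]$ with $\pi_j\ge1/(2m)$ for all $j$.

**Lemma 4.2.** *Let $f(z,j)\in\mathbb R$ be computable with $O(1)$ queries. Suppose $\sum_j\pi_jf(z,j)^2\le v^2$ for every $z$, where $v$ is known. Then*
$$|z\rangle\mapsto\exp\Big(i\sum_j\pi_jf(z,j)\Big)|z\rangle$$
*can be implemented up to error $\beta$ with $\tilde O(v+\sqrt m)$ queries.*

*Proof.* We may assume $f\ge0$, since the negative part is handled by inverting a circuit. The lower bound on $\pi$ gives $f\le v\sqrt{2m}$. Write $f=\sum_\ell f_\ell$, where $f_0$ keeps the values in $[0,v]$ and $f_\ell$ keeps those in $(2^{\ell-1}v,2^\ell v]$. Only levels with $2^\ell\le2\sqrt{2m}$ occur.

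Let $q_\ell(z)=\sum_j\pi_jf_\ell(z,j)/(2^\ell v)$. Preparing $\sum_j\sqrt{\pi_j}|j\rangle$ and rotating a flag gives a probability oracle for $q_\ell$ with $O(1)$ queries. By Markov's inequality, $q_\ell\le4^{1-\ell}$.

Put $\Gamma=\max\{1,2^{\ell-2}\}$, and apply Fact 4.1(a) if $\Gamma>1$. Then apply (b) with $t=2^\ell v/\Gamma^2\le4v/\Gamma$. This produces the phase $\sum_j\pi_jf_\ell(z,j)$ with $\tilde O(\Gamma(1+t))=\tilde O(\sqrt m+v)$ queries. Compose the $O(\log 2m)$ levels, invoking Fact 4.1 with error a small multiple of $\beta/((1+v)\log2m)$. ∎

### 4.2 Gaussian estimates of a row

**Lemma 4.3.** *Let $y_1,\dots,y_m\in\mathbb R^p$ each be computable with $O(1)$ queries, and let $y=\sum_jy_j$. Suppose $\sum_j\|y_j\|^2/\pi_j\le v^2$, where $v$ is known. Then $\tilde O(\sqrt m+v/\eta)$ queries suffice to sample from $\mathrm N(y,\eta^2I_p)$ up to total variation distance $\beta$.*

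*Proof.* By Cauchy–Schwarz, $\|y\|\le v$. Let $\Lambda^2$ be a large constant times $\log(2mp/\beta)$, and let $T=4(v+\Lambda\eta)$. Let $\mathcal G$ consist of the points $z\in(2\pi/T)\mathbb Z$ with $|z|\le\Lambda/\eta$, where here $\pi=3.14\ldots$ Prepare $p$ registers, each in the unit vector $\psi$ on $\mathcal G$ with $\psi(z)\propto e^{-\eta^2z^2}$.

*Applying the phase.* By Poisson summation, the sum of a shifted Gaussian over a lattice is largest at shift zero. Completing the square therefore shows that the distribution proportional to $e^{-2\eta^2z^2}$ on the full lattice satisfies
$$\mathbb E\,e^{tz}\le e^{t^2/(8\eta^2)}.\tag{7}$$
Conditioning on $|z|\le\Lambda/\eta$ only lowers $\mathbb E\,e^{tz}=\mathbb E\cosh(tz)$, so $\psi^2$ satisfies (7) too. It follows that the vectors $z\in\mathcal G^p$ with $|\langle z,y_j\rangle|>\Lambda\|y_j\|/\eta$ for some $j$ have total weight at most $2me^{-2\Lambda^2}$.

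Apply Lemma 4.2 to
$$f(z,j)=\operatorname{clip}_{\Lambda\|y_j\|/\eta}\big(\langle z,y_j\rangle\big)/\pi_j.$$
Its second moment is at most $(\Lambda v/\eta)^2$ for every $z$, which gives the stated query bound. Outside the exceptional set, its mean is $\langle z,y\rangle$. Up to error $\beta/2$, we obtain the product state whose $a$-th register has amplitudes $\psi(z)e^{izy(a)}$, where $y(a)$ is the $a$-th coordinate of $y$.

*Measuring.* Treat the registers independently, and let $N\ge|\mathcal G|$ be a power of two. Draw $u$ uniformly from $[0,T/N)$ and multiply the amplitudes by $e^{-izu}$. Apply the inverse $N$-point Fourier transform and measure, with outcome $l$. Output $x=u+lT/N$, reduced modulo $T$ to $[-T/2,T/2)$. On the ideal product state, $x$ has density $|g(x-y(a))|^2$, where
$$g(x)=T^{-1/2}\sum_{z\in\mathcal G}\psi(z)e^{-izx}.$$

Let $g_0$ be the square root of the $\mathrm N(0,\eta^2)$ density. The $T$-periodization of $g_0$ has Fourier coefficients proportional to $e^{-\eta^2z^2}$. Because $T\ge4\Lambda\eta$, it is within $e^{-\Omega(\Lambda^2)}$ of $g_0$ in $L^2[-T/2,T/2]$. By (7) and Parseval's identity, restricting its frequencies to $\mathcal G$ removes at most a $2e^{-2\Lambda^2}$ fraction of its squared norm. Thus $g$ is within $e^{-\Omega(\Lambda^2)}$ of $g_0$ in this space.

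So $x$ is within total variation distance $e^{-\Omega(\Lambda^2)}$ of $\mathrm N(y(a),\eta^2)$ reduced modulo $T$. Since $|y(a)|\le v$, the reduction has an effect only with probability $e^{-\Omega(\Lambda^2)}$. Summing over the $p$ registers finishes the proof. ∎

**Theorem 4.4 (Quantum update).** *Given $B_*$ with $\|A-B_*\|\le\rho$, a call to Mult of price $P$ can be implemented up to total variation distance $\beta$ with $\tilde O(n^{3/2}P)$ queries.*

*Proof.* We may assume $X\ne0$. Let $x_j$ be its rows, and set
$$\pi_j=\frac{\|x_j\|^2}{2\|X\|_F^2}+\frac1{2n}.$$
For row $i$, take $y_j=(A-B_*)_{ij}\,x_j$. Then
$$\sum_j\|y_j\|^2/\pi_j\le2\|X\|_F^2\,\|e_i^\top(A-B_*)\|^2\le2\rho^2\|X\|_F^2.$$
Lemma 4.3, with $\eta=\tau/\sqrt n$ and error $\beta/n$, estimates row $i$ of $(A-B_*)X$ with $\tilde O(\sqrt n\,P)$ queries. Run it independently for each row and add the known matrix $B_*X$. ∎

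## 5 Deflation via soft thresholding

Given $\sigma\ge\sigma_{k+1}$ and $\Delta\le1/2$, we now approximate $\mathcal S_\sigma(A)$. We need one fact from perturbation theory.

**Fact 5.1.** *There is an absolute constant $c'$ such that $\|f(R)-f(R')\|\le c'\log n\cdot\|R-R'\|$ for all $1$-Lipschitz $f\colon\mathbb R\to\mathbb R$ and all symmetric $n\times n$ matrices $R,R'$, where $n\ge2$.*

Indeed, [CMPS14] proves this inequality in the Schatten $q$-norm, for $q\ge2$, with constant $O(q)$. Take $q=2+\ln n$.

> **Figure 3: Soft deflation.**
>
> **Algorithm** $\mathrm{Shrink}(\sigma,\Delta)$:
> 1. Put $B_0=0$, $\zeta=\Delta/(10r^2)$, $d_j=(1-\frac1{10r})^j$ and $\lambda_j=\sigma+\Delta+d_j$. Let $J$ be the first index with $d_J\le\Delta$.
> 2. For $j=0,\dots,J-1$:
>    - Put $L_j=\lceil4\lambda_j/d_j\rceil$, $a_j=\lambda_j/(rL_j)$ and $\delta_j=\zeta/(8a_j)$.
>    - Put $C_\pm=\frac12(I\pm(A-B_j)/\lambda_j)$.
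>    - $B_{j+1}\leftarrow B_j+a_j\big(\mathrm{Filter}(C_+,L_j,\delta_j)-\mathrm{Filter}(C_-,L_j,\delta_j)\big)$.
> 3. Output $[B_J]_k$.

By (3), we have $J\le10r^2$ and so $J\zeta\le\Delta$. For $j<J$, the definitions give
$$\frac{d_j}{5r}\le a_j\le\frac{d_j}{4r},\qquad\zeta\le\frac{d_j}{10r},\qquad10n2^{-r}\le\frac\Delta{20r}\le\delta_j\le1.\tag{8}$$

Stage $j$ is meant to apply the function
$$\varphi_j(x)=x-a_j\left[\Big(\frac{1+x/\lambda_j}2\Big)^{rL_j}-\Big(\frac{1-x/\lambda_j}2\Big)^{rL_j}\right]\qquad(|x|\le\lambda_j)$$
to the residual $R_j=A-B_j$. The choice of $a_j$ gives $0\le\varphi_j'\le1$. Extend $\varphi_j$ continuously by constants outside $[-\lambda_j,\lambda_j]$. It is then odd, nondecreasing and $1$-Lipschitz, and
$$|\varphi_j(x)|\le\min\{|x|,\ \lambda_j-a_j\}.\tag{9}$$

**Lemma 5.2 (One stage).** *Let $\sigma\ge\sigma_{k+1}$. For all $j\le J$ we have $\|R_j\|\le\lambda_j$ and $\sigma_{k+1}(R_j)\le\sigma+j\zeta$. For all $j<J$ we have $\|R_{j+1}-\varphi_j(R_j)\|\le\zeta$.*

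*Proof.* The first two claims hold for $j=0$. Assume them for some $j<J$. Then $0\preceq C_\pm\preceq I$. All but $k$ eigenvalues of $R_j$ have magnitude at most $\sigma+\Delta=\lambda_j-d_j$, and the corresponding eigenvalues of $C_\pm$ are at most $1-d_j/(2\lambda_j)\le1-2/L_j$. So both matrices are $L_j$-separated.

Lemma 3.4 now gives $\|R_{j+1}-\varphi_j(R_j)\|\le8a_j\delta_j=\zeta$. By (9) and Weyl's inequality, $\sigma_{k+1}(R_{j+1})\le\sigma_{k+1}(R_j)+\zeta$. By (8) and (9),
$$\|R_{j+1}\|\le\lambda_j-a_j+\zeta\le\lambda_j-\frac{d_j}{10r}=\lambda_{j+1}.\qquad∎$$

Let $\Phi_j=\varphi_{J-1}\circ\dots\circ\varphi_j$, and let $\Phi_J$ be the identity. Each $\Phi_j$ is odd, nondecreasing and $1$-Lipschitz.

**Lemma 5.3.** *For all $x\in\mathbb R$, $|\Phi_0(x)-\operatorname{clip}_\sigma(x)|\le2\Delta$.*

*Proof.* By symmetry, let $x\ge0$. If $x\le\sigma+\Delta$, then (3) gives
$$0\le x-\varphi_j(x)\le a_j(1-2/L_j)^{rL_j}\le4^{-r}\le\zeta.$$
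Each $\varphi_j$ maps $[0,\sigma+\Delta]$ into itself, so $x-\Delta\le\Phi_0(x)\le x$ on this interval. If $x>\sigma+\Delta$, then monotonicity gives $\Phi_0(x)\ge\sigma$, while (9) gives $\Phi_0(x)\le\lambda_{J-1}-a_{J-1}\le\lambda_J\le\sigma+2\Delta$. ∎

**Theorem 5.4.** *Let $K=2+c'\log n$. If $\sigma\ge\sigma_{k+1}$, then Shrink does not abort and its output is within $2K\Delta$ of $\mathcal S_\sigma(A)$. For every $\sigma\in[0,2\rho]$ and $\Delta\le\rho$, it makes $\tilde O(\rho/\Delta)$ calls of total price $\tilde O(\sqrt p\,\rho/\Delta)$.*

*Proof.* Since $\Phi_j=\Phi_{j+1}\circ\varphi_j$, we have the telescoping sum
$$R_J-\Phi_0(A)=\sum_{j<J}\big[\Phi_{j+1}(R_{j+1})-\Phi_{j+1}(\varphi_j(R_j))\big].$$
By Fact 5.1 and Lemma 5.2, its norm is at most $c'J\zeta\log n\le c'\Delta\log n$. With Lemma 5.3, this gives
$$\|B_J-\mathcal S_\sigma(A)\|=\|R_J-\operatorname{clip}_\sigma(A)\|\le K\Delta.$$
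Because $\mathcal S_\sigma(A)$ has rank at most $k$, truncating $B_J$ at most doubles the error.

There are at most $4J$ runs of Power. They satisfy $L_j\le5(2+\sigma/\Delta)=O(\rho/\Delta)$ and $L_j/(\lambda_j\delta_j)=8/(r\zeta)=80r/\Delta$. The cost bounds follow from (5). ∎

## 6 Query bounds for the main algorithm

**Theorem 6.1 (Main).** *Let $A$ be symmetric with $\|A\|\le1$, and let $\varepsilon,\xi\in(0,1]$. With probability $9/10$, the algorithm in Figure 1 returns $B$ of rank at most $k$ with*
$$\|B-M\|\le\varepsilon\sigma_{k+1}+\xi.$$
*It makes $n^{3/2}\sqrt k\,\varepsilon^{-1}\operatorname{polylog}(n/\varepsilon\xi)$ quantum queries.*

We first derive its consequences. The upper bound of Theorem 1.3 follows because $\|A-M\|\le\sigma_{k+1}$. For Theorem 1.1 we use the following observation.

**Lemma 6.2 (Subspace error).** *Suppose $\sigma_k>\sigma_{k+1}$ and $\|B-M\|\le\varepsilon(\sigma_k-\sigma_{k+1})$. Then every orthonormal $X\in\mathbb R^{n\times k}$ whose range contains that of $B$ satisfies (1).*

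*Proof.* The matrix $M$ has the same range as $U$, and its least nonzero singular value is $\sigma_k-\sigma_{k+1}$. Therefore
$$(\sigma_k-\sigma_{k+1})\|(I-XX^\top)U\|\le\|(I-XX^\top)M\|\le\|M-B\|.\qquad∎$$

To obtain Theorem 1.1, apply Theorem 6.1 with parameters $\varepsilon\gamma/2$ and $\xi=\varepsilon\gamma/(2\kappa)$. The error is then at most $\varepsilon\gamma\sigma_k\le\varepsilon(\sigma_k-\sigma_{k+1})$.

### 6.1 Proof of Theorem 6.1

First suppose that Mult is the ideal oracle. Let $\rho_\ell$ be the value of $\rho$ after $\ell$ rounds. We claim that the current matrix $B$ always satisfies $\|A-B\|\le\rho_\ell\le2$. This holds initially. If it holds after $\ell$ rounds, then Theorem 7.1 below shows that the next output satisfies
$$\|A-B\|\le\sigma_{k+1}+\rho_\ell/4\le\rho_{\ell+1}\le\sigma_{k+1}+\rho_\ell/2\le2.$$
This proves the claim. It also gives $4^{-\ell}\le\rho_\ell\le2\sigma_{k+1}+2^{-\ell}$.

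The last call therefore has error at most $\varepsilon(2\sigma_{k+1}+\xi)/4$. Every accuracy passed to Refine is at least $\varepsilon\xi^2/16$, which justifies (3). By Theorem 7.1, the total price is $\tilde O(\sqrt k/\varepsilon)$.

The analysis relies on $(n/\varepsilon\xi)^{O(1)}$ events. Each fails with probability $O(e^{-p/32})$, conditional on the past. By the choice of $p$, they all hold with probability $0.99$.

Now implement each call by Theorem 4.4, using the current $B$ as reference matrix and a sufficiently small $\beta=(\varepsilon\xi/n)^{O(1)}$. While $\|A-B\|\le\rho$, each real call can be coupled with the ideal one except with probability $\beta$. So the real execution succeeds with probability at least $9/10$ and uses $\tilde O(n^{3/2}\sqrt k/\varepsilon)$ queries. We stop any execution that exceeds this bound. ∎

## 7 Finding the threshold

Shrink needs a value $\sigma$ slightly above $\sigma_{k+1}$. We find one by binary search, checking each candidate with Power.

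For a symmetric $B$ and $\lambda\ge\Delta$, the procedure $\mathrm{Test}(B,\lambda,\Delta)$ puts $L=\lceil4\lambda/\Delta\rceil$. It runs $\mathrm{Power}(C,\Omega,L,1/4)$ with a fresh $\Omega$ for each of the two matrices (4). It accepts if neither run aborts and both outputs have norm at most $1/4$.

**Lemma 7.1.** *If $\|A-B\|\le\lambda-\Delta$, then Test accepts. If $\|A-B\|\ge\lambda$, then Test rejects except with probability $O(e^{-p/32})$. For $\lambda\le2\rho$, it makes $\tilde O(\rho/\Delta)$ calls of total price $\tilde O(\sqrt p\,\rho/\Delta)$.*

*Proof.* In the first case, both matrices are $L$-separated with $U_C$ empty. Lemma 3.3 applies with $F=0$.

In the second case, one of the matrices has a unit eigenvector $u$ with eigenvalue $\mu\ge1$. Consider its run without the price limit. Identity (6) holds for every $C$. Thus $u^\top Y_r$ equals $\mu^{rL}u^\top\Omega$ plus a fixed linear combination of the independent Gaussian vectors $u^\top H$. It is distributed as $\mathrm N(0,vI_p)$ with $v\ge1/p$. By Fact A.1, its norm is at least $1/2$ except with the stated probability. The run with the price limit either aborts or has this same output.

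The cost bounds follow from (5) and $L\le5\lambda/\Delta$. ∎

> **Figure 4: The refinement step.**
>
> **Algorithm** $\mathrm{Refine}(B_*,\rho,\Delta_0)$, in which all multiplications use the reference $(B_*,\rho)$:
> 1. Put $\Delta=\Delta_0/(4K+2)$, $\mathrm{lo}=0$ and $\mathrm{hi}=\rho$.
> 2. While $\mathrm{hi}-\mathrm{lo}>\Delta$:
>    - $\sigma\leftarrow(\mathrm{lo}+\mathrm{hi})/2$ and $B\leftarrow\mathrm{Shrink}(\sigma,\Delta)$.
>    - If Shrink did not abort and $\mathrm{Test}(B,\sigma+(2K+1)\Delta,\Delta)$ accepts, set $\mathrm{hi}\leftarrow\sigma$. Otherwise set $\mathrm{lo}\leftarrow\sigma$.
> 3. Put $s=\mathrm{hi}+(2K+1)\Delta$ and output $(\mathrm{Shrink}(s,\Delta),\,s)$.

**Theorem 7.1 (Refinement).** *Suppose $B_*$ has rank at most $k$, $\|A-B_*\|\le\rho\le2$ and $\Delta_0\le\rho/4$. Outside the failure events of Section 3 and Lemma 7.1, Refine returns a symmetric $B$ of rank at most $k$ and a number $s$ with*
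$$\|B-M\|\le\Delta_0,\qquad\sigma_{k+1}\le s\le\sigma_{k+1}+\Delta_0.$$
*It makes $\tilde O(\rho/\Delta_0)$ calls of total price $\tilde O(\sqrt p\,\rho/\Delta_0)$.*

*Proof.* We show that the search maintains
$$\mathrm{lo}\le\sigma_{k+1}\le\mathrm{hi}+(2K+1)\Delta.$$
This holds initially because $\sigma_{k+1}\le\|A-B_*\|$. If $\sigma\ge\sigma_{k+1}$, then Theorem 5.4 and (2) give $\|A-B\|\le\sigma+2K\Delta$, so Test accepts. Conversely, acceptance implies $\sigma_{k+1}\le\|A-B\|<\sigma+(2K+1)\Delta$. Both updates therefore preserve the invariant.

At termination, $\sigma_{k+1}\le s\le\sigma_{k+1}+(2K+2)\Delta$. Theorem 5.4 and (2) give $\|B-M\|\le2K\Delta+(2K+2)\Delta=\Delta_0$. The search has $O(\log(\rho/\Delta))$ steps and all thresholds are at most $2\rho$, so the cost bounds follow. ∎

## 8 Lower bounds

Let $b=\lfloor n/2k\rfloor$ and $m=kb$, so that $n/4\le m\le n/2$. Divide the columns of an $m\times m$ matrix into $k$ groups of size $b$. A *block* is the part of one row that lies in one group.

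Fix an integer $1\le D\le b$ with the parity of $b$. Let $\mathcal D$ be the uniform distribution on matrices $W\in\{\pm1\}^{m\times m}$ in which every block sums to $\pm D$. Let $S\in\{\pm1\}^{m\times k}$ record the signs of these sums. Let $X_\star\in\mathbb R^{m\times k}$ hold the normalized indicator vectors of the groups. Then
$$WX_\star=(D/\sqrt b)\,S.$$
By Lemma A.2, there is an absolute constant $c_0\ge1$ such that, with probability $0.99$,
$$\|S\|\le c_0\sqrt m\quad\text{and}\quad\|W-(D/\sqrt b)SX_\star^\top\|\le c_0\sqrt m.\tag{10}$$

### 8.1 Recovering the signs

**Lemma 8.1.** *Suppose a quantum algorithm, given queries to $W\sim\mathcal D$, outputs $\hat S$ with $\|\hat S-S\|\le\sqrt m/10$ with probability at least $0.65$. Then it makes at least $m^2/(400D)$ queries.*

*Proof.* On success, $\|\hat S-S\|_F^2\le mk/100$, so rounding recovers 99% of the signs. The probability $\bar e$ of error on a uniformly random block is therefore at most $0.4$.

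Choose a block uniformly, and draw $W^+$ from $\mathcal D$ conditioned on that block having sum $+D$. Flip a uniformly random set $I$ of $D$ positive entries in the block to obtain $W^-$. Then $W^-$ is distributed as $\mathcal D$ conditioned on the block having sum $-D$. For each fixed $W$, each position $(i,j)$ and either sign,
$$\Pr\{W^\pm=W,\ (i,j)\in I\}\le\frac1{mk}\cdot2\mathcal D(W)\cdot\frac{2D}{b+D}\le\frac{4D}{m^2}\,\mathcal D(W).\tag{11}$$

Defer all measurements, and let $\psi_\pm$ be the algorithm's current states on $W^\pm$. Initially $\mathbb E|\langle\psi_+,\psi_-\rangle|=1$. Let $\Pi_I$ project onto queries to positions in $I$. By (11), one query lowers this expectation by at most
$$2\,\mathbb E\big[\|\Pi_I\psi_+\|\,\|\Pi_I\psi_-\|\big]\le\mathbb E\|\Pi_I\psi_+\|^2+\mathbb E\|\Pi_I\psi_-\|^2\le8D/m^2.$$

Let $e_\pm$ be the probabilities of error on the chosen block for the two inputs. Then $\mathbb E(e_++e_-)=2\bar e$. The final states satisfy
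$$|\langle\psi_+,\psi_-\rangle|\le\sqrt{e_+(1-e_-)}+\sqrt{e_-(1-e_+)}\le\sqrt{(e_++e_-)(2-e_+-e_-)}.$$
By concavity, the final expectation is at most $2\sqrt{\bar e(1-\bar e)}<0.98$. So at least $0.02\,m^2/(8D)$ queries are needed. ∎

*Proof of the lower bound in Theorem 1.3.* Let $D$ be the least integer with the parity of $b$ that is at least $30c_0\sqrt b$. Then $D\le b$ when $k/n$ is small enough. Let $A$ be $W/m$, padded with zeros. Under (10), $\sigma_{k+1}\le c_0/\sqrt m$. A valid output therefore gives $\hat W$ with $\|\hat W-W\|\le3c_0\sqrt m$, and $\hat S=(\sqrt b/D)\hat WX_\star$ is within $\sqrt m/10$ of $S$. Lemma 8.1 gives the bound $\Omega(m^2/\sqrt b)=\Omega(n^{3/2}\sqrt k)$. ∎

### 8.2 Encoding the signs in an eigenspace

**Lemma 8.2.** *Let $\gamma\le1/4$ and $\nu\le1/10$. Suppose $\|E\|\le\nu\sqrt\gamma$ and $t:=\|EX_\star\|/\gamma\le\nu$. Put*
$$A'=\begin{pmatrix}X_\star X_\star^\top&E^\top\\E&(1-2\gamma)I\end{pmatrix},\qquad U_\star=\begin{pmatrix}X_\star\\0\end{pmatrix}.$$
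*Then $\|A'\|\le2$, $\sigma_k(A')\ge1$ and $\sigma_{k+1}(A')\le1-\gamma$. If $P$ projects onto the top-$k$ eigenspace of $A'$, then the lower block of $PU_\star$ is within $3\nu t$ of $EX_\star/(2\gamma)$.*

*Proof.* All eigenvalues lie in $[-\|E\|,1+\|E\|]$. The Rayleigh quotient equals $1$ on the range of $U_\star$. On a vector $(x,y)$ orthogonal to that range, the quadratic form is
$$2y^\top Ex+(1-2\gamma)\|y\|^2\le\nu\|x\|^2+(1-2\gamma+\nu\gamma)\|y\|^2\le(1-\gamma)(\|x\|^2+\|y\|^2).$$
The claims about singular values follow from the min-max principle.

Let $Z$ have lower block $Z_2=EX_\star/(2\gamma)$ and upper block $Z_1=(I-X_\star X_\star^\top)E^\top Z_2$. Then $U_\star^\top Z=0$ and $\|Z\|\le t$. Direct multiplication gives
$$(A'-I)(U_\star+Z)=\begin{pmatrix}X_\star(EX_\star)^\top Z_2\\EZ_1\end{pmatrix}.$$
The two blocks have norms at most $\gamma t^2/2$ and $\nu^2\gamma t/2$, which sum to at most $\nu\gamma t$. Since $I-A'\succeq\gamma I$ on the range of $I-P$, we get $\|(I-P)(U_\star+Z)\|\le\nu t$.

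Consequently $\|P-U_\star U_\star^\top\|=\|(I-P)U_\star\|\le2t$, and so $\|PZ\|\le2t^2\le2\nu t$. Together these bounds give $\|PU_\star-U_\star-Z\|\le3\nu t$. ∎

*Proof of Theorem 1.2.* Put $\nu=1/(120c_0)$ and $\varepsilon_0=\nu/(200c_0)$. First assume $\gamma\ge1/(4b)$. Let $D$ be the least positive integer with the parity of $b$ that is at least $(\varepsilon/\varepsilon_0)\sqrt{\gamma b}$. Then $D\le b$ and $D\le\sqrt{\gamma b}+2\le5\sqrt{\gamma b}$. Set
$$E=\frac{\nu\sqrt\gamma}{5c_0\sqrt m}\,W.$$
Under (10), we have $\|E\|\le\nu\sqrt\gamma$ and $\|EX_\star\|\le\nu\gamma$. By Lemma 8.2, the matrix $A'/2$, padded with zeros, is a valid input with $\kappa=2$. A query to it can be simulated with $O(1)$ queries to $W$.

We have $EX_\star/(2\gamma)=\alpha S$, where
$$\alpha\sqrt m=\frac{\nu D}{10c_0\sqrt{\gamma b}}\ge20\varepsilon.$$
Also $t=2\alpha\|S\|\le2c_0\alpha\sqrt m$, so $3\nu t\le\alpha\sqrt m/20$.

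A correct output satisfies $\|XX^\top-P\|\le\varepsilon$. The lower block of $XX^\top U_\star$ is then within $\varepsilon+3\nu t\le\alpha\sqrt m/10$ of $\alpha S$. This happens with probability at least $0.99\cdot2/3>0.65$. By Lemma 8.1, the number of queries is
$$\Omega(m^2/D)=\Omega\Big(\min\Big\{m^2,\ \frac{m^2}{\varepsilon\sqrt{\gamma b}}\Big\}\Big),$$
which is the claimed bound.

If $\gamma<1/(4b)$, use the instance for the larger gap $1/(4b)$. Then $D\le2$ and the bound is $\Omega(n^2)$. ∎

## A Large deviation bounds

**Fact A.1** ([DS01]). *For $a\ge a'$, the singular values of an $a\times a'$ standard Gaussian matrix all lie within $\sqrt{a'}+t$ of $\sqrt a$, except with probability $2e^{-t^2/2}$.*

The typicality claims of Section 3 follow by taking $t=\sqrt p/4$ and using $16k\le p\le n$.

**Lemma A.2.** *For a sufficiently large absolute constant $c_0$, the bounds (10) hold with probability $0.99$.*

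*Proof.* Condition on $S$. The matrix $W'=W-(D/\sqrt b)SX_\star^\top$ is $W$ minus its conditional mean. Its blocks are independent random permutations of fixed vectors, so its entries are negatively associated [JP83].

For a coefficient matrix $G$ whose entries all have one sign, negative association and Hoeffding's lemma give $\mathbb E\,e^{\langle G,W'\rangle}\le e^{\|G\|_F^2/2}$. Splitting a general $G$ by sign and applying Cauchy–Schwarz gives $\mathbb E\,e^{\langle G,W'\rangle}\le e^{\|G\|_F^2}$. Hence $\Pr\{x^\top W'y>t\}\le e^{-t^2/4}$ for unit vectors $x,y$.

A union bound over two $1/4$-nets, each of size at most $9^m$, bounds $\|W'\|$. The same net argument applies to $S$, whose entries are independent uniform signs. ∎

## B Implementation without QRAM

*Proof of Theorem 1.4.* Run $\mathrm{Refine}(0,1,\Delta_0)$ with $\Delta_0=\gamma\varepsilon/4$ and $r=\Theta(\log(n/\Delta_0))$, and apply Lemma 6.2. Implement each multiplication one column at a time. A call of price $P$ becomes $p$ calls whose total price is at most $p+\sqrt p\,P$, by Cauchy–Schwarz. By Theorem 7.1, the total price becomes $\tilde O(k/\Delta_0)$.

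Consider a single-column call of price $P$. The $n$ row circuits of Theorem 4.4 share the same $v$, $\eta$ and $\pi$, so they differ only in the stored row index. Each prepares a state on $\tilde O(\sqrt n\,P)$ grid points, makes $\tilde O(\sqrt n\,P)$ calls to probability oracles, and performs a Fourier transform.

A probability oracle call needs $O(1)$ queries to $A$, polylogarithmically many gates, and $O(\log n)$ look-ups in a table of $O(n)$ words. The table holds the numbers $x_j$ and $\pi_j$, and the rotation angles that prepare $\sum_j\sqrt{\pi_j}|j\rangle$ one qubit at a time. It is the same for all rows.

Run the $n$ row circuits in lockstep. A reversible sorting network performs $n$ simultaneous look-ups in such a table with $\tilde O(n)$ gates and qubits, for addresses in arbitrary superposition [BBG+13, Theorem 5]. The call therefore takes $\tilde O(n^{3/2}P)$ gates on $\tilde O(n)$ qubits, with no QRAM. The gate parameters for Fact 4.1(a) are computed once per level, in time $\tilde O(\Gamma^3)=\tilde O(n^{3/2})$ [Haa19]. For Fact 4.1(b), we repeat a fixed step with $t\le1$.

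On the classical side, all matrices $B_j$ are stored as products of factors with $\tilde O(k)$ columns. There are $\tilde O(1/\Delta_0)$ products with these matrices, and $\tilde O(1)$ orthonormalizations and truncations. Using matrix multiplication with exponent below $5/2$, each takes $\tilde O(nk^{3/2})\le\tilde O(kn^{3/2})$ operations [DDH07, BGKS20]. If $p>n$, the same bound covers diagonalizing $A$ directly. ∎

## C Generalization to non-symmetric and sparse matrices

**Non-symmetric matrices.** The symmetric matrix
$$\hat A=\begin{pmatrix}0&A\\A^\top&0\end{pmatrix}$$
has each singular value of $A$ twice, and the upper right block of $\mathcal S_\sigma(\hat A)$ is $\mathcal S_\sigma(A)$. Run the algorithm on $\hat A$ with rank $2k$, take the upper right block of the output, and truncate it to rank $k$. The truncation at most doubles the distance to $M$. Thus Theorem 6.1 and its consequences hold for all real square matrices, as does Theorem 1.4. Rectangular matrices can be padded with zeros.

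**Sparse matrices.** Suppose $A$ is symmetric and each row is given as a list of at most $d$ positions and values. For constant gap and error, [CGdW25] obtain the bound $k\sqrt d\,n^{1+o(1)}$. The saving of $\sqrt k$ in queries carries over.

**Theorem C.1.** *In this model, if $\|A\|\le1$ and $\sigma_k-\sigma_{k+1}\ge\gamma$, then $\tilde O(n\sqrt{dk}/\gamma\varepsilon)$ queries suffice for (1).*

*Proof.* We implement Mult with $B_*=0$ and $\rho=1$. Let $v_i^2=d\sum_jA_{ij}^2\|x_j\|^2$. Every column of $A$ has norm at most $1$, so $\sum_iv_i^2\le d\|X\|_F^2$.

Maximum finding [DH96] followed by amplitude estimation [BHMT02] gives a number in $[v_i,2v_i]$ with high probability, using $\tilde O(\sqrt d)$ queries. Apply Lemma 4.3 to the list of row $i$, with $\pi$ uniform and $\eta=\tau/\sqrt n$. By Cauchy–Schwarz, the total number of queries is
$$\tilde O\Big(n\sqrt d+\frac{\sqrt n}\tau\sum_iv_i\Big)=\tilde O\big(n\sqrt d\,(1+\|X\|_F/\tau)\big).$$
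Now run $\mathrm{Refine}(0,1,\gamma\varepsilon/4)$ and apply Theorem 7.1 and Lemma 6.2. ∎
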